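\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\opt{\mathsf{opt}}
\def\SMK{\mathsf{SMK}}
\def\LAR{\mathsf{LAR}}
\def\RLA{\mathsf{RLA}}
\def\HS{\mathsf{HS}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rk}{rk}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sampling with $O(\log n)$ Coins for Non-monotone Submodular Maximization with and without a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear query algorithm $\LAR$ of Pham, Tran, Ha and Thai handles a non-monotone objective under a knapsack constraint by drawing a random sample of the $n$ items in advance, with one independent coin per item. This work asks how many coins such a sample needs. We introduce a sampler, $\HS$, with which $\LAR$ keeps its expected factor of $16.034$ using $O(\log n)$ coins. For any prescribed marginals, $O_\epsilon(\log n)$ coins recover a $1-\epsilon$ fraction of the value of an independent sample, for all non-negative submodular functions at once. We also obtain an explicit list of polynomially many sets that contains a $(4+\epsilon)$-approximate unconstrained maximizer of every such function. The factor $4$ is optimal for lists of subexponential size. Finally, we show that the worst-case factor with pairwise independent coins is $\Theta(\sqrt{\log n})$, both for the sample itself and for $\LAR$. The upper bound matches a recent lower bound of Chekuri, Ueltzen and Vondr\'ak.
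\end{abstract}

\section{Introduction}
An instance of Submodular Maximization under a Knapsack constraint ($\SMK$) has a ground set $V$ of $n$ items with positive costs $c(e)$, a budget $B$, and a value oracle for a non-negative submodular function $f$. The goal is a set of cost at most $B$ with the largest value. When $f$ is non-monotone, one early choice can destroy the value of all later items. A common protection is to discard a random part of $V$ first and to work on the rest \cite{FHK17,FKK18,Ama20}. The sample does not depend on $f$, so it costs no queries.

Pham, Tran, Ha and Thai \cite{PTHT23} use this protection in a very simple form. Their algorithm $\LAR$ samples every item independently, scans the sample once, and has an expected factor of $16.034$. Its analysis has two parts. The first bounds the damage done by the accepted items and needs only the marginal probabilities of the sample. The second bounds the gains lost by discarding items. It reveals each coin after the item has been tested, and it needs that coin to be independent of the whole history. This contrast leads to our question: \textit{How many coins does the preliminary sample of $\LAR$ really need?}

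There are two obstacles to using few coins. First, with a short seed the history of the scan can determine all remaining coins, so the second part of the analysis is lost. Second, limited independence is not a substitute. Define the \emph{plain factor} of a random set $R$ as the smallest $\lambda$ such that $\max_Sf(S)\le\lambda\,\E[f(R)]$ for all non-negative submodular $f$. Independent fair coins have plain factor $4$ \cite{FMV11}. For every fixed $k$, however, there are $k$-wise independent coins with plain factor $\Omega(\sqrt{\log n})$ \cite{CUV26}. We know of no earlier distribution with polynomial support and a constant plain factor.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Reference}&\textbf{Sample}&\textbf{Coins}&\textbf{Plain factor}&\textbf{Factor of $\LAR$}\\
\midrule
\cite{FMV11,PTHT23}&independent&one per item&$4$&$16.034$\\
\cite{CUV26}&worst pairwise independent&--&$\Omega(\sqrt{\log n})$&--\\
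\midrule
Theorems~\ref{thm:pair} and~\ref{thm:lower}&worst pairwise independent&--&$\Theta(\sqrt{\log n})$&$\Theta(\sqrt{\log n})$\\
Theorems~\ref{thm:seed} and~\ref{thm:lar}&$\HS$&$O_\epsilon(\log n)$&$4+\epsilon$&$16.034$\\
\bottomrule
\end{tabular}
\caption{Samples drawn without reading the objective. All factors are in expectation.}
\label{tab:1}
\end{table}

\paragraph{Our Contributions.}
We show that logarithmically many coins suffice. Table~\ref{tab:1} places the results next to the earlier bounds.
\begin{itemize}
\item We give an explicit family of $n^{O(\epsilon^{-2}\log(2/\epsilon))}$ sets that contains a $(4+\epsilon)$-approximate maximizer of every non-negative submodular function (Theorem~\ref{thm:family}). Querying it is a deterministic, non-adaptive, polynomial-time algorithm. No algorithm of this kind has a factor below $4$.
\item For any marginals, $\mathrm{poly}(1/\epsilon)\log n$ coins give at least $1-\epsilon$ times the expected value of the independent sample (Theorem~\ref{thm:seed}).
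\item With this sample and no other change, $\LAR$ keeps its stated factor and its query complexity (Theorem~\ref{thm:lar}).
\item Every pairwise independent sample with a constant marginal $p\in(0,1)$ has factor $O(\sqrt{\log n})$, both on its own and inside $\LAR$. This is tight in both settings (Theorems~\ref{thm:pair} and~\ref{thm:lower}).
\end{itemize}

The approach has three components. First, we place the items at nearly orthogonal points in $O(\log n)$ dimensions and cut them by a Gaussian hyperplane. For Gaussian samples, bounds on pairwise correlations are enough to bound submodular expectations. Second, we round the hyperplane to a lattice of constant spacing, which leaves polynomially many cuts. The rounding can move a constant fraction of the items across the hyperplane. Submodularity shows that it is nevertheless no worse than a small common shift of the threshold. Third, we bound the outcome of the adaptive scan by a submodular function of the sample. This replaces the argument that reveals the coins one at a time.

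\paragraph{Paper Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:algs} presents the sampler, its use in $\LAR$, and the bounds for pairwise independence. Section~\ref{sec:con} lists what remains open. The lemmas are proved in the Appendix.

\section{Related Works}\label{sec:related}
Sampling before a greedy procedure was used by Feldman, Harshaw and Karbasi \cite{FHK17}. It was carried to streams in \cite{FKK18} and to $\SMK$ in \cite{Ama20}. Pham et al.\ \cite{PTHT23} reached linear query complexity for $\SMK$. Besides $\LAR$, they gave a deterministic factor of $6+\epsilon$ and a randomized algorithm $\RLA$ with factor $4+\epsilon$. Liu and Zhang \cite{LZ26} have since obtained $4+\epsilon$ deterministically with linearly many queries. These deterministic algorithms, like the derandomization of Buchbinder and Feldman \cite{BF18}, build their candidate sets by querying $f$ adaptively. We do not improve the factor for $\SMK$. Our subject is the sample that is fixed before $f$ is read.

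Feige, Mirrokni and Vondr\'ak \cite{FMV11} proved the factor $4$ for a uniformly random set and its optimality among algorithms that return one of their non-adaptive queries. Razborov's theorem on submodular complexity measures \cite{Raz92}, read in our language, gives the factor $O(\log n)$ for the best of the sets defined by one bit of the item's index. The closest work is that of Chekuri, Ueltzen and Vondr\'ak \cite{CUV26}, who study fixed families under the name \emph{universal}. For each fixed $k\ge2$ and infinitely many $n$, they construct a $k$-wise independent distribution and a function whose value on the whole support is an $O(\log k/\sqrt{\log n})$ fraction of its maximum. Distributions that are at least as good as the independent one for all submodular functions are studied by Qiu and Singla \cite{QS22}, through negative dependence.

Our two comparison lemmas are classical. Lemma~\ref{lem:gauss} is the supermodular form of Slepian's inequality \cite{Sle62,MS00}, and Lemma~\ref{lem:shift} is a case of Lorentz's rearrangement inequality \cite{Lor53}. Hyperplane cuts come from \cite{GW95}. Meka \cite{Mek15} combined dimension reduction, Slepian's inequality and a coarse net in Gaussian space to compute the supremum of a Gaussian process. His net relies on the convexity of norms. The value of a cut is not convex in the hyperplane, and we use a dithered rounding with Lemma~\ref{lem:shift} instead. The proof of Theorem~\ref{thm:pair} follows the interpolation method for non-Gaussian comparisons, as in \cite{NPV14}. Lemma~\ref{lem:scan} uses the fact that partial minimization preserves submodularity \cite{Top78}.

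\section{Preliminaries}\label{sec:prelim}
A function $f:2^V\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. Throughout, $n\ge2$ and $f$ is non-negative and submodular. We write $f(e|S)=f(S\cup\{e\})-f(S)$ and $f^*=\max_{S\subseteq V}f(S)$. In an instance of $\SMK$ we also assume $f(\emptyset)=0$ and $c(e)\le B$ for all $e$. There, $O$ is an optimal solution and $\opt=f(O)$.

For $x\in[0,1]^V$, the multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. Submodularity gives $\partial_e\partial_{e'}F\le0$ for $e\ne e'$. The vector $\one_S$ is the indicator of $S$, and $\one=\one_V$. For $z,b\in\mathbb R^V$ we put
\[
[z>b]=\{e\in V:z_e>b_e\}.
\]
The standard normal distribution function is $\Phi$. The variables $G_0$ and $G=(G_e)_{e\in V}$ are standard normal, and independent of each other and of everything else.

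\begin{lemma}[Lemma 2.2 in \cite{BFNS14}]\label{lem:bfns}
If a random set $R$ contains each item with probability at most $p$, then $\E[f(R)]\ge(1-p)f(\emptyset)$.
\end{lemma}

\begin{lemma}\label{lem:perturb}
Let $x,y\in[0,1]^V$ and $\mu,\nu\in[0,1]$. If $y_e\ge\mu x_e$ and $1-y_e\ge\nu(1-x_e)$ for all $e$, then $F(y)\ge\mu\nu F(x)$.
\end{lemma}
Taking $x$ to be the indicator of a maximizer gives the familiar bound
\begin{equation}\label{eq:fmv}
F(y)\ge\big(\min_ey_e\big)\big(1-\max_ey_e\big)f^*.
\end{equation}

\section{Proposed Algorithms}\label{sec:algs}
We first describe the sampler and prove its guarantees for a single set. We then use it in $\LAR$, and finally compare it with pairwise independent coins.

\subsection{$\HS$ Algorithm}
The \textbf{H}alfspace \textbf{S}ampler $\HS$ (Algorithm~\ref{alg:hs}) has an accuracy parameter $\rho\in(0,1/4]$. Let $m=\lceil4\rho^{-2}\ln(n+1)\rceil$. Give every item, and one extra dummy item, a word $\xi(e)\in\{-1,1\}^m$ so that
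\begin{equation}\label{eq:code}
|\langle\xi(e),\xi(e')\rangle|\le\rho m\qquad\text{for all }e\ne e'.
\end{equation}
By Hoeffding's inequality, random words violate \eqref{eq:code} with probability at most $n(n+1)\exp(-\rho^2m/2)<1$. The method of conditional expectations finds suitable words in polynomial time. We fix them once and put $C_i=\{e\in V:\xi_i(e)=1\}$.

\begin{algorithm}[h]
\KwIn{Words satisfying \eqref{eq:code}, thresholds $b\in\mathbb R^V$.}
\For{$i=1$ \KwTo $m$}{
Draw $g_i\sim N(0,1)$ and $\tau_i$ uniform on $[-\rho/2,\rho/2)$, independently\;
Let $\tau_i'\in[-\rho/2,\rho/2)$ and $a_i\in\mathbb Z$ be determined by $2g_i+\tau_i'-\tau_i=\rho a_i$\;
}
$Z\leftarrow m^{-1/2}\sum_ig_i\xi_i$\;
$\widetilde Z\leftarrow Z+m^{-1/2}\sum_i\big(\tau_i'\one_{C_i}+\tau_i\one_{V\setminus C_i}\big)$\;
\Return $R=[\widetilde Z>b]$.
\caption{$\HS$ Algorithm}\label{alg:hs}
\end{algorithm}

The Gaussian vector $Z$ has unit variances, and its covariances lie in $[-\rho,\rho]$. The algorithm is written with continuous random variables, but its output almost always lies in a small family. Indeed,
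\begin{equation}\label{eq:lattice}
\sqrt m\,\widetilde Z=\rho\sum_ia_i\one_{C_i}+\Big(\sum_i(\tau_i-g_i)\Big)\one .
\end{equation}
We therefore define
\[
\cF(b)=\Big\{\Big[\rho\sum_ia_i\one_{C_i}+t\one>\sqrt m\,b\Big]\ :\ a\in\mathbb Z^m,\ \|a\|_1\le5m/\rho,\ t\in\mathbb R\Big\}.
\]

The analysis uses two comparisons. Both say that more correlation can only lower a submodular expectation.

\begin{lemma}\label{lem:gauss}
Let $Y,Y'$ be centered Gaussian vectors indexed by $V$ with the same positive variances. Suppose that $\Cov(Y_e,Y_{e'})\le\Cov(Y'_e,Y'_{e'})$ for all $e\ne e'$. Then $\E f([Y>b])\ge\E f([Y'>b])$ for every $b\in\mathbb R^V$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $\tau,\tau'$ be real random variables with the same distribution and any joint law. For all $C\subseteq V$ and $z,b\in\mathbb R^V$,
\[
\E f([z+\tau'\one_C+\tau\one_{V\setminus C}>b])\ge\E f([z+\tau\one>b]).
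\]
\end{lemma}

Put $T=m^{-1/2}\sum_i\tau_i$. This variable is independent of $g$, with $\E[T]=0$ and $\E[T^2]=\rho^2/12$. The next lemma shows that the rounding is no worse than a common shift by $T$.

\begin{lemma}\label{lem:round}
The output $R$ of Algorithm~\ref{alg:hs} has the following properties.
\begin{enumerate}
\item[\textbf{a)}] $\E[f(R)\mid g]\ge\E[f([Z+T\one>b])\mid g]$.
\item[\textbf{b)}] For each $e$, the events $e\in R$ and $Z_e>b_e$ differ with probability at most $\rho$.
\item[\textbf{c)}] $\Pr[R\notin\cF(b)]\le\rho^2$, and $|\cF(b)|\le n^{O(\rho^{-2}\log(1/\rho))}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:family}
For any $\epsilon\in(0,1)$, one can list in time $n^{O(\epsilon^{-2}\log(2/\epsilon))}$ a family $\cF\subseteq2^V$ such that every non-negative submodular $f$ satisfies
\[
f^*\le(4+\epsilon)\max_{S\in\cF}f(S).
\]
No family of size $2^{o(n)}$ has this property with a constant smaller than $4$.
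\end{theorem}
\begin{proof}
Take $\rho=\epsilon/20$, $b=0$ and $\cF=\cF(0)$. To list $\cF$, enumerate $a$ and sort the items by $\sum_ia_i\one_{C_i}$. Let $Z'=\sqrt\rho\,G_0\one+\sqrt{1-\rho}\,G$. It has unit variances and all its covariances equal $\rho$. Lemma~\ref{lem:round}a), followed by Lemma~\ref{lem:gauss} for each value of $T$, gives
\[
\E f(R)\ge\E f([Z+T\one>0])\ge\E f([Z'+T\one>0]).
\]
Given $G_0$ and $T$, the last set contains the items independently, each with probability
$y=\Phi\big((\sqrt\rho\,G_0+T)/\sqrt{1-\rho}\big)$. Since $\Phi'\le1/\sqrt{2\pi}$,
\[
\E[y(1-y)]=\frac14-\E\Big[\Big(y-\frac12\Big)^2\Big]\ge\frac14-\frac{\rho+\rho^2}{2\pi(1-\rho)}\ge\frac14-\frac\rho3 .
\]
By \eqref{eq:fmv} and Lemma~\ref{lem:round}c),
\[
\max_{S\in\cF}f(S)\ge\E f(R)-\rho^2f^*\ge\Big(\frac14-\rho\Big)f^*\ge\frac{f^*}{4+\epsilon}.
\]

The last claim is the argument of \cite{FMV11}. For a uniformly random $U\subseteq V$, take the directed cut function $f(S)=|S\cap U|\cdot|V\setminus(S\cup U)|$. For a fixed $S$, the sum of the two factors is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^{o(n)}$ listed sets have value at most $(1+o(1))n^2/16$, while $f(U)=(1-o(1))n^2/4$.
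\end{proof}

We next allow arbitrary marginals and count the coins. For $\LAR$ we also need the guarantee to survive when one given item is absent. Let $x^{-o}$ denote $x$ with coordinate $o$ set to zero.

\begin{theorem}\label{thm:seed}
For any $x\in[0,1]^V$ and $\epsilon\in(0,1)$, there is a random set $R$, determined by $\mathrm{poly}(1/\epsilon)\log n$ fair coins, with $|\Pr[e\in R]-x_e|\le\epsilon$ for all $e$ and the following property. For every non-negative submodular $f$ and every $o\in V$,
\[
\E[f(R)]\ge(1-\epsilon)F(x),\qquad
\E[f(R)\,1_{\{o\notin R\}}]\ge(1-x_o-\epsilon)F(x^{-o}).
\]
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/10$ and $\rho=\delta^8$. Let $x'_e$ be the point of $[\delta,1-\delta]$ nearest to $x_e$. Define $b_e$ by $\Phi(-b_e)=x'_e$, so that $|b_e|\le1/\delta$. Let $R_0$ be the output of $\HS$, and put $s=\lceil\log_2(|\cF(b)|/\rho)\rceil$. Round the probability of each member of $\cF(b)$ down to a multiple of $2^{-s}$ and give all remaining probability to $\emptyset$. The resulting set $R$ can be drawn with $s$ coins. Its total variation distance from $R_0$ is at most $2\rho$. Lemma~\ref{lem:round} now gives the claims on the coins and the marginals.

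We prove the two inequalities together. For the first, let $o$ be the dummy item, let $x_o=0$, and let $\cE$ be the sure event. For the second, let $\cE=\{Z_o\le b_o\}$. In both cases $\cE$ is determined by $Z_o=m^{-1/2}\langle g,\xi(o)\rangle$, and $\Pr[\cE]\ge\max\{\delta,1-x_o-\delta\}$. From now on $f$, $F$ and $f^*$ refer to the restriction of $f$ to $V\setminus\{o\}$.

For $e\ne o$, let $\gamma_e=\Cov(Z_e,Z_o)$ and $Y_e=Z_e-\gamma_eZ_o$. The vector $Y$ is independent of $(Z_o,T)$. Its variances are $1-\gamma_e^2$ and its covariances are at most $\rho+\rho^2\le2\rho$. We compare it with
\[
Y'_e=\sqrt{2\rho}\,G_0+\sigma_eG_e,\qquad\sigma_e=\sqrt{1-\gamma_e^2-2\rho}.
\]
Apply Lemma~\ref{lem:round}a) to $S\mapsto f(S\setminus\{o\})$, and then Lemma~\ref{lem:gauss} for each value of $(Z_o,T)$. This gives
\[
\E[f(R_0\setminus\{o\})1_\cE]\ge\E[F(y)1_\cE],\qquad
y_e=\Phi\Big(\frac{\gamma_eZ_o+\sqrt{2\rho}\,G_0+T-b_e}{\sigma_e}\Big).
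\]
Let $\Delta=\rho|Z_o|+\sqrt{2\rho}\,|G_0|+|T|$. Since $1\le1/\sigma_e\le1+2\rho$, we have $|y_e-x'_e|\le\Delta+\rho/\delta$ for all $e$ simultaneously. Also $\E[\Delta]\le3\sqrt\rho$, so $\Pr[\Delta>\delta^2/2]\le6\delta^2\le\delta$. Outside this event $\|y-x'\|_\infty\le\delta^2$, and Lemma~\ref{lem:perturb} gives $F(y)\ge(1-\delta)^2F(x')$.

Replacing $\cE$ by $\{o\notin R_0\}$, and then $R_0$ by $R$, loses at most $3\rho f^*$. By \eqref{eq:fmv}, $F(x')\ge\delta^2f^*$, so this loss is at most $\delta F(x')$. Hence
\[
\E[f(R\setminus\{o\})1_{\{o\notin R\}}]\ge\big((\Pr[\cE]-\delta)(1-\delta)^2-\delta\big)F(x')\ge(1-x_o-5\delta)F(x').
\]
If the last coefficient is negative, the claim is trivial. Otherwise it follows from $F(x')\ge(1-\delta)^2F(x)$, which is again Lemma~\ref{lem:perturb}.
\end{proof}

\subsection{$\LAR$ Algorithm with a Short Seed}
Algorithm~\ref{alg:lar} is $\LAR$ from \cite{PTHT23}, with the sample made part of the input. It makes $O(n)$ queries for every sample.

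\begin{algorithm}[h]
\KwIn{An instance $(f,V,B)$, a parameter $\alpha>0$, a sample $R\subseteq V$.}
$V_1\leftarrow\{e\in V:c(e)\le B/2\}$, $A\leftarrow\emptyset$\;
\ForEach{$e\in R\cap V_1$, in a fixed order}{
\lIf{$f(e|A)\ge\alpha c(e)f(A)/B$}{append $e$ to $A$}
}
$A'\leftarrow$ the longest suffix of $A$ of cost at most $B$\;
\Return the better of $A'$ and the best singleton of $V$.
\caption{$\LAR$ Algorithm on a given sample}\label{alg:lar}
\end{algorithm}

Below, $A$ is the chain at the end of the scan. It depends on $R$ in a complicated way. We avoid tracking this dependence by taking the worst set that the scan could have added to the sampled part of the optimum.

\begin{lemma}\label{lem:scan}
Fix $H\subseteq V_1$ and define
\[
h(R)=\min\{f(W):H\cap R\subseteq W\subseteq R\}.
\]
Then $h$ is non-negative and submodular, and $h(S)=f(S)$ for all $S\subseteq H$. For every sample $R$,
\[
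h(R)\le\Big(1+\frac{\alpha\,c(H\cap R)}B\Big)f(A)\qquad\text{and}\qquad f(A)\le\Big(1+\frac2\alpha\Big)f(A').
\]
\end{lemma}

Take $H=O\cap V_1$ and let $N$ be the expected value returned. At most one item of $O$ lies outside $V_1$, and every singleton has value at most $N$. Lemma~\ref{lem:scan} thus shows that any sample with plain factor $\lambda$ gives
\begin{equation}\label{eq:transfer}
\opt\le\big(1+(1+\alpha)(1+2/\alpha)\lambda\big)N.
\end{equation}
To reach $16.034$ we must use that $c(H\cap R)$ is only about $p\,c(H)$ on average. This cost is correlated with $f(A)$, as Pham et al.\ point out. The second inequality of Theorem~\ref{thm:seed} deals with the correlation.

\begin{theorem}\label{thm:lar}
Let $p=\sqrt2-1$ and $\alpha=\sqrt{2+2\sqrt2}$. Let $R$ be the sample of Theorem~\ref{thm:seed} for $x=p\one$ and $\epsilon=10^{-3}$. Then Algorithm~\ref{alg:lar} uses $O(\log n)$ coins and $O(n)$ queries, and its expected factor is at most $15.75<16.034$.
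\end{theorem}
\begin{proof}
Write $\beta=c(H)/B$, $u=c(H\cap R)/B$ and $D=1+\alpha p\beta$. The tangent at $p\beta$ to the convex function $1/(1+\alpha u)$ gives
\begin{equation}\label{eq:tangent}
\frac1{1+\alpha u}\ge\frac{D-\alpha(1-p)\beta}{D^2}+\frac\alpha{D^2}\sum_{o\in H}\frac{c(o)}B\,1_{\{o\notin R\}}.
\end{equation}
The first term is positive because $\alpha(1-2p)<1$.

Apply Theorem~\ref{thm:seed} to $h$. Use \eqref{eq:fmv} on $V$ and on $V\setminus\{o\}$, and note that $1-p-\epsilon\ge(1-2\epsilon)(1-p)$. With $\kappa=(1-2\epsilon)p(1-p)$ we obtain, for each $o\in H$,
\[
\E[h(R)]\ge\kappa f(H),\qquad
\E[h(R)1_{\{o\notin R\}}]\ge\kappa(1-p)f(H\setminus\{o\})\ge\kappa(1-p)(f(H)-N).
\]
Multiply \eqref{eq:tangent} by $h(R)$ and take expectations. By Lemma~\ref{lem:scan},
\[
\Big(1+\frac2\alpha\Big)N\ge\E[f(A)]\ge\kappa\Big(\frac{f(H)}D-\frac{\alpha(1-p)\beta}{D^2}N\Big).
\]
Therefore
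\[
f(H)\le\Big(\frac{(1+2/\alpha)D}\kappa+\frac{\alpha(1-p)\beta}D\Big)N.
\]
Both terms increase with $\beta$. If $O\subseteq V_1$, then $\beta\le1$ and $\opt=f(H)\le(15.07+0.68)N$. Otherwise $\beta<1/2$ and $\opt\le f(H)+N\le(11.48+0.45+1)N$.
\end{proof}
For comparison, the proof in \cite{PTHT23} yields $15.038$ with fully independent coins, slightly below the factor stated there.

\subsection{Pairwise Independent Coins}
We now determine what is lost by using an arbitrary pairwise independent sample. The idea is to combine $O(\log n)$ copies of it with random weights and to compare the result with a Gaussian vector. The weights must be non-negative, since nothing is known about the value of the complement of the sample.

\begin{theorem}\label{thm:pair}
Let $R$ contain the items pairwise independently, each with probability $p\in(0,1)$. Then every non-negative submodular $f$ satisfies
\[
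f^*\le O\Big(\frac{\sqrt{\log n}}{p(1-p)}\Big)\,\E[f(R)].
\]
For fixed $p$ and $\alpha$, Algorithm~\ref{alg:lar} on this sample has expected factor $O(\sqrt{\log n})$.
\end{theorem}
\begin{proof}
The second claim follows from the first and \eqref{eq:transfer}. Lemma~\ref{lem:bfns}, applied to $f$ and to $S\mapsto f(V\setminus S)$, settles the first claim when $f^*$ is attained at $\emptyset$ or $V$. Lowering these two values to zero preserves submodularity. So assume $f(\emptyset)=f(V)=0$.

Consider the Lov\'asz extension $\Lambda(z)=\int_{\mathbb R}f([z>t\one])\,dt$. It is convex and positively homogeneous \cite{Lov83}. It satisfies $\Lambda(\one_S)=f(S)$, $\Lambda(z+t\one)=\Lambda(z)$, and $\Lambda(z)+\Lambda(z')\ge\Lambda(z\vee z')+\Lambda(z\wedge z')$. Its partial derivatives are marginal gains of $f$, so their absolute values are at most $f^*$.

For $s>0$ let $\Lambda_s(z)=\E\Lambda(z+sG)$, and put $\ell_{ee'}=-\partial_e\partial_{e'}\Lambda_s$ for $e\ne e'$. The lattice inequality gives $\ell_{ee'}\ge0$. The formula $\partial_e\partial_{e'}\Lambda_s(z)=\E[G_{e'}\partial_e\Lambda(z+sG)]/s$ gives $\ell_{ee'}\le f^*/s$. Each row of the Hessian sums to zero, by invariance along $\one$. Hence, with sums over unordered pairs,
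\begin{equation}\label{eq:heat}
\one_S^\top(\nabla^2\Lambda_s)\one_S=\sum_{|\{e,e'\}\cap S|=1}\ell_{ee'},\qquad
\frac{\partial\Lambda_s}{\partial(s^2)}=\frac12\operatorname{tr}\nabla^2\Lambda_s=\sum_{\{e,e'\}}\ell_{ee'}.
\end{equation}

Let $q=2p(1-p)$, $K=\lceil12\ln(20n^2)/q\rceil$ and $\sigma^2=Kq/48$. Take copies $R_1,\dots,R_K$ of $R$ and variables $v_1,\dots,v_K$ uniform on $[-1/2,1/2]$, all independent. With $\Lambda_0=\Lambda$, define the continuous function
\[
\Psi(t)=\E\,\Lambda_{\sigma\sqrt{1-t}}\Big(\sum_i\big(\tfrac12+\sqrt t\,v_i\big)\one_{R_i}\Big),\qquad0\le t\le1.
\]
At $t=1$, convexity and homogeneity give $\Psi(1)\le K\,\E[f(R)]/2$. At $t=0$, the argument has mean $(Kp/2)\one$. Jensen's inequality and \eqref{eq:fmv} give
\[
\Psi(0)\ge\sigma\,\E\Lambda(G)\ge\sigma f^*\int_{\mathbb R}\Phi(t)(1-\Phi(t))\,dt=\frac{\sigma f^*}{\sqrt\pi}.
\]

Put $w(v)=(1/4-v^2)/2$. Integration by parts shows $\E[v_i\varphi(v_i)]=\E[w(v_i)\varphi'(v_i)]$ for smooth $\varphi$. Together with \eqref{eq:heat}, this gives for $0<t<1$
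\[
\Psi'(t)=\E\sum_{\{e,e'\}}\ell_{ee'}\Big(\frac{D_{ee'}}2-\sigma^2\Big),\qquad
D_{ee'}=\sum_{i:\,|\{e,e'\}\cap R_i|=1}w(v_i).
\]
Here $\ell_{ee'}$ is evaluated at the random point and the smoothing parameter in $\Psi(t)$. Each $D_{ee'}$ is a sum of $K$ independent terms in $[0,1/8]$. By pairwise independence its mean is $Kq/12=4\sigma^2$. The Chernoff bound gives $\Pr[D_{ee'}<2\sigma^2]\le\exp(-Kq/12)\le1/(20n^2)$. Outside this event the term of the pair is non-negative. On this event it is at least $-\sigma f^*/\sqrt{1-t}$. Thus $\Psi'(t)\ge-\sigma f^*/(40\sqrt{1-t})$, and
\[
\frac K2\,\E[f(R)]\ge\Psi(1)\ge\Big(\frac1{\sqrt\pi}-\frac1{20}\Big)\sigma f^*\ge\frac{\sigma f^*}2.
\]
So $f^*\le\sqrt{48K/q}\;\E[f(R)]$, as claimed.
\end{proof}

For the plain factor, the matching lower bound and its dependence on $k$ are due to Chekuri, Ueltzen and Vondr\'ak \cite{CUV26}. The scan of $\LAR$ might still repair a poor sample by rejecting some of its items. The following example shows that it does not.

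\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $\alpha>0$. For infinitely many $n$ there are a $k$-wise independent sample with marginals $1/2$, an instance and a scan order for which Algorithm~\ref{alg:lar} has expected factor $\Omega(\sqrt{\log n}/\log k)$.
\end{theorem}
\begin{proof}
Let $V=\mathbb F_2^d$ with $d=2j+1$. Let $P_i$ be the space of functions $V\to\mathbb F_2$ of degree at most $i$, so that $\dim P_j=n/2$. Let $\rk(S)$ be the dimension of the restriction of $P_j$ to $S$. This is a matroid rank function. The set $X$ of points of Hamming weight at most $j$ is a base, since the monomials of degree at most $j$ form a triangular matrix on it. Its complement is a translate of $X$, so it is also a base. Define
\[
f(S)=\rk(S)-|S\cap X|+|S|/n.
\]
This function is submodular, with $f(\emptyset)=0$, $0\le f\le n$ and $f(V\setminus X)\ge n/2$. Use unit costs and $B=(\alpha+2)n^2$, and scan $X$ first. Every gain met in the scan is at least $1/n$, and every threshold is at most $1/n$. Hence $A'=A=R$, and the returned value is at most $f(R)+2$.

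Let $l=\lfloor\log_2k\rfloor$ and let $R$ be the support of a uniformly random $Q\in P_l$. The Reed--Muller code $P_l$ has dual distance $2^{l+1}>k$, so $R$ is $k$-wise independent. The spaces $QP_j$ and $(1+Q)P_j$ have disjoint supports and lie in $P_{j+l}$. Therefore
\[
\rk(R)+\rk(V\setminus R)\le\dim P_{j+l}\le\frac n2+l\binom dj\le\frac n2+\frac{l\,n}{\sqrt d}.
\]
The sets $R$ and $V\setminus R$ have the same distribution, and $\E|R\cap X|=n/4$. So $\E[f(R)]\le l\,n/(2\sqrt d)+1$, while $\opt\ge n/2$.
\end{proof}

\section{Conclusions}\label{sec:con}
A sample drawn with $O(\log n)$ coins can replace the independent sample, both as a solution of the unconstrained problem and as the input of $\LAR$. Pairwise independence alone gives $\Theta(\sqrt{\log n})$ in both roles. The results are theoretical: the constants in the seed length are large, and we report no experiments.

Two questions remain open. We do not know whether $\Omega(\log n)$ coins are necessary for a constant plain factor. At least $\log_2\log_2n$ are, since fewer than $\log_2n$ sets leave two items unseparated and so miss the cut function of that edge. We also do not know whether the factor $4+\epsilon$ of $\RLA$ survives a short seed.

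\appendix
\section*{Appendix}
\section{Proofs of $\HS$ Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $z=x\vee y$. An independent sample with marginals $z$ arises from one with marginals $x$, say $S$, by adding each item independently with probability at most $1-\nu$. Lemma~\ref{lem:bfns} for $U\mapsto f(S\cup U)$ gives $F(z)\ge\nu F(x)$. An independent sample with marginals $y$ arises from one with marginals $z$, say $S'$, by deleting each item independently with probability at most $1-\mu$. The function $U\mapsto f(S'\setminus U)$ is non-negative and submodular, so $F(y)\ge\mu F(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For $\eta>0$ let $\psi(z)=F\big((\Phi((z_e-b_e)/\eta))_{e\in V}\big)$. This function is smooth with bounded derivatives, and $\partial_e\partial_{e'}\psi\le0$ for $e\ne e'$. Take $Y$ and $Y'$ independent and put $Y^t=\sqrt t\,Y+\sqrt{1-t}\,Y'$. Gaussian integration by parts gives
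\[
\frac d{dt}\E\psi(Y^t)=\frac12\sum_{e,e'}\big(\Cov(Y_e,Y_{e'})-\Cov(Y'_e,Y'_{e'})\big)\,\E[\partial_e\partial_{e'}\psi(Y^t)].
\]
The diagonal terms vanish. Every other term is a product of two non-positive numbers. Hence $\E\psi(Y)\ge\E\psi(Y')$. As $\eta\to0$, $\psi(z)$ tends to $f([z>b])$ whenever $z_e\ne b_e$ for all $e$. This condition holds almost surely for $Y$ and $Y'$, so bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Sort $C$ and $V\setminus C$ separately by decreasing $z_e-b_e$. Let $\phi(i,j)$ be the value of $f$ on the first $i$ items of $C$ together with the first $j$ items of $V\setminus C$. There are non-decreasing integer functions $I,J$ such that the two sides of the lemma are $\E\phi(I(\tau'),J(\tau))$ and $\E\phi(I(\tau),J(\tau))$. By submodularity,
\[
d_{ij}=\phi(i,j)-\phi(i-1,j)-\phi(i,j-1)+\phi(i-1,j-1)\le0.
\]
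Telescoping gives
\[
\phi(I,J)=\phi(I,0)+\phi(0,J)-\phi(0,0)+\sum_{i,j\ge1}d_{ij}1_{\{I\ge i,\ J\ge j\}}.
\]
The first three terms have the same expectation on both sides. In either case $\Pr[I\ge i,J\ge j]\le\min\{\Pr[I\ge i],\Pr[J\ge j]\}$. Equality holds when $I$ and $J$ have the same argument, because the two events are then nested. Since $d_{ij}\le0$, that case has the smaller expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $g$. Each $\tau'_i$ is a cyclic shift of $\tau_i$, so it is also uniform on $[-\rho/2,\rho/2)$. The pairs $(\tau_i,\tau'_i)$ are independent for different $i$.

For \textbf{a)}, replace $\tau'_i$ by $\tau_i$ in the definition of $\widetilde Z$, one index at a time. Condition on all other pairs and apply Lemma~\ref{lem:shift} with $C=C_i$. No replacement increases the expected value. After $m$ replacements the vector is $Z+T\one$.

For \textbf{b)}, the variable $T_e=\widetilde Z_e-Z_e$ has the distribution of $T$ for every value of $g$. It is therefore independent of $Z_e$. The two events differ with probability $\E|\Phi(b_e)-\Phi(b_e-T_e)|\le\E|T|\le\rho$.

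For \textbf{c)}, Chebyshev's inequality gives $\Pr[\|g\|_2^2>4m]\le2/(9m)\le\rho^2$. Outside this event $\|g\|_1\le2m$. Since $|a_i|\le2|g_i|/\rho+1$, we then have $\|a\|_1\le5m/\rho$, and \eqref{eq:lattice} shows that $R\in\cF(b)$. The number of such integer vectors is at most
\[
2^m\binom{\lfloor5m/\rho\rfloor+m}m\le\big(2\mathrm e(5/\rho+1)\big)^m=n^{O(\rho^{-2}\log(1/\rho))}.
\]
For a fixed $a$, the sets obtained by varying $t$ form a chain, so there are at most $n+1$ of them.
\end{proof}

\section{Proof of the Scan Lemma for $\LAR$ Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $W_1,W_2$ attain the minima for $R_1,R_2$. Then $W_1\cup W_2$ is admissible for $R_1\cup R_2$, and $W_1\cap W_2$ is admissible for $R_1\cap R_2$. Hence
\[
h(R_1)+h(R_2)\ge f(W_1\cup W_2)+f(W_1\cap W_2)\ge h(R_1\cup R_2)+h(R_1\cap R_2).
\]
Non-negativity is inherited from $f$. For $S\subseteq H$ the only admissible set is $S$, so $h(S)=f(S)$.

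Accepted gains are non-negative, so the value of the chain never decreases. Every $e\in(H\cap R)\setminus A$ was scanned and rejected. By diminishing returns, $f(e|A)\le\alpha c(e)f(A)/B$. The set $A\cup(H\cap R)$ is admissible for $R$, and therefore
\[
h(R)\le f(A)+\sum_{e\in(H\cap R)\setminus A}f(e|A)\le\Big(1+\frac{\alpha\,c(H\cap R)}B\Big)f(A).
\]

The last inequality of the lemma is the suffix bound of \cite{PTHT23}, which we recall for completeness. If $A'\ne A$, then $c(A')>B/2$, because all items of $A$ cost at most $B/2$. Summing the accepted gains over $A'$ gives $f(A)\ge(1+\alpha/2)f(A\setminus A')$. Thus $f(A')\ge f(A)-f(A\setminus A')\ge\alpha f(A)/(\alpha+2)$.
\end{proof}

\end{document}
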